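# Overlapping LinUCB Experiments Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Tan and Wei showed that LinUCB on the unit ball generates an asymptotically deterministic design, so that its data can be analysed like those of a randomized experiment. We show that this analogy fails when a second experiment runs in the same environment, and we determine what happens instead. Two LinUCB learners each choose a scalar action that spills over linearly onto the other's outcome. Neither observes the other. They start at a Nash equilibrium, where both of their models are exactly correct. They share $n$ rounds of history, which either sit at the equilibrium or have the stable design of Fan, Tan and Wei. We prove that, for every noise level and every fixed positive spillover, with probability tending to one, the learners move within $o(n)$ rounds to a deterministic Pareto-efficient point, the Lindahl point of the game. They stay there at least until round $n^{6/5}$. In a symmetric Bertrand duopoly this point is the monopoly price. The resulting design is stable, yet the coverage of Wald confidence sets tends to zero. For learners started without any history, the probability of following the single-learner regime tends to zero.

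## 1 Introduction

Least squares applied to adaptively collected data need not be asymptotically normal. Lai and Wei (1982) showed that normality is restored when the design matrix is *stable*, that is, asymptotically deterministic. Khamaru and Zhang (2024) verified stability for the UCB algorithm. Fan, Tan and Wei (2025) established it for LinUCB on the unit ball: optimism perturbs the action just enough to collect information of order $\sqrt T$ in the directions orthogonal to the optimum, and Wald inference is then valid at the rate $T^{-1/4}$.

These results suggest that optimism can take the place of randomization. But randomization also protects an experiment from inputs that its model omits. Platforms run many experiments at once, and competing sellers test prices on the same customers. If two experiments are randomized independently, each can treat the other as noise. Two LinUCB learners with independent observation noise might be expected to do the same. This leads to the question:

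*Can two LinUCB experiments ignore each other, as two randomized experiments can? If not, what do they learn?*

### 1.1 Prior art

Work on inference under LinUCB concerns a single learner. Shen et al. (2026) study efficiency under a directional form of stability. Liu, Tan and Xu (2026) find the limiting design when gaps are small. Ben Yahmed et al. (2026) show that curvature forces exploration at any confidence width. Guo and Xu (2026) treat inference under a misspecified reward model.

The closest results on interacting learners come from pricing. Hansen, Misra and Pai (2021) observed that UCB sellers on a price grid can run correlated experiments and settle above the competitive price. Their simulations find this when demand is informative, and find competitive prices when it is noisy. Douglas, Provost and Sundararajan (2024) prove cooperation for symmetric deterministic bandit learners in the prisoner's dilemma.

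Following Kirman (1975), Cooper, Homem-de-Mello and Kleywegt (2015) study greedy least squares sellers who ignore their rival. They obtain the Nash equilibrium, the cooperative solution, or a limit that depends on initial conditions, according to which coefficients the sellers know. That correlated actions bias a regression toward cooperation is thus an established idea, and it is the source of the bias here too. To our knowledge, it was not known that independent noisy learners must create this correlation themselves, starting from an equilibrium at which their models are correct. Nor was the outcome known for learners who estimate both coefficients.

### 1.2 Our contributions

- **A limit theorem for two learners.** Theorem 1 shows that the learners leave the Nash equilibrium and reach the Lindahl point with probability tending to one. No symmetry, shared randomness or small noise is assumed. The model includes the unit disk and Bertrand competition with linear demand.
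- **Stability does not certify inference.** After the transition the design is stable, but each learner estimates the effect of a *joint* move. Wald sets have coverage tending to zero (Corollary 1).
- **The single-learner regime is not robust.** From a cold start, under any fixed positive spillovers, the behaviour described by Fan, Tan and Wei has vanishing probability (Corollary 2).
- **A mechanism.** Near the equilibrium, LinUCB follows a win-stay, lose-shift rule. The two learners together form a planar random walk whose only route of escape is the mutually beneficial one.

### 1.3 Other related works

Collusion between Q-learning algorithms was demonstrated by Calvano et al. (2020) and analysed by Banchio and Mantegazza (2022). Rules that are explicitly based on aspirations or on trial and error are known to favour efficient outcomes (Karandikar et al., 1998; Huck, Normann and Oechssler, 2004). Our point is that LinUCB implements such a rule implicitly. For the Lindahl point and its efficiency, see Foley (1970), Roemer (2010), and Elliott and Golub (2019). Optimistic pricing with offline data at one incumbent price was studied, for a single seller, by Bu, Simchi-Levi and Xu (2022).

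### 1.4 Organization and notation

Section 2 describes the model, and Section 3 states the results. Section 4 divides the dynamics into four phases. The appendices contain the proofs.

Throughout, $i\in\{1,2\}$ and $j=3-i$. Limits are taken as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The notation $\widetilde O$ hides powers of $\log n$, and $\Delta$ denotes an increment.

## 2 Preliminaries

### 2.1 Two linear bandits with spillover

In round $t$, learner $i$ chooses $x_{i,t}$ in a compact interval $\mathcal X_i$ with $0$ in its interior. The action $0$ is the status quo. The learner has features $\phi_i(x)=(k_i(x),x)$ and observes

$$r_{i,t}=\langle\phi_i(x_{i,t}),\theta_i^\star\rangle+g_i\,x_{j,t}+\epsilon_{i,t}.$$

Its payoff is $u_i(x_{i,t})r_{i,t}-v_i(x_{i,t})$. The functions $k_i,u_i,v_i$ are known to it. Its perceived payoff under a parameter $\theta$, and its true mean payoff, are

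$$\pi_i(x;\theta)=u_i(x)\langle\phi_i(x),\theta\rangle-v_i(x),\qquad \Pi_i(x_1,x_2)=\pi_i(x_i;\theta_i^\star)+u_i(x_i)\,g_ix_j .$$

If the other learner stays at $0$, this is a correctly specified linear bandit.

### 2.2 The LinUCB algorithm

Fix positive diagonal matrices $\Lambda_{i,0}$. Each learner computes

$$\Lambda_{i,t}=\Lambda_{i,0}+\sum_{s\le t}\phi_i(x_{i,s})\phi_i(x_{i,s})^\top,\qquad \widehat\theta_{i,t}=\Lambda_{i,t}^{-1}\sum_{s\le t}\phi_i(x_{i,s})\,r_{i,s}.$$

LinUCB with radius $\beta_i$ (Li et al., 2010; Abbasi-Yadkori, Pál and Szepesvári, 2011) chooses $x_{i,t+1}$ to maximize

$$I_{i,t}(x)=\pi_i(x;\widehat\theta_{i,t})+\beta_i\,u_i(x)\,\|\phi_i(x)\|_{\Lambda_{i,t}^{-1}} .$$

Ties are broken by any rule that does not use future noise.

We describe a learner's state by five numbers. Dropping subscripts, write

$$N=\Lambda^{11},\quad \mu=\Lambda^{12}/N,\quad S=\Lambda^{22}-N\mu^2,\quad \widehat\theta-\theta^\star=(\ell-\mu b,\ b).$$

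Thus $\mu$ is the mean action and $S$ is the information about the slope. The numbers $b$ and $\ell$ are the errors in the estimated slope and level.

## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Regular best responses).** The functions $k_i,u_i,v_i$ are continuous on $\mathcal X_i$ and $C^3$ in its interior, with $u_i>0$, $k_i(0)=1$ and $k_i'(0)=0$. For some $a_0>0$, all $|a|\le a_0$ and all $b\in\mathbb R$, the function $\pi_i(\cdot\,;\theta_i^\star+(a,b))$ has a unique maximizer $F_i(a,b)$. The map $F_i$ is Lipschitz, and $f_i(b):=F_i(0,b)$ is nondecreasing. Finally, $f_i(0)=0$ and $\pi_i''(0;\theta_i^\star)<0$.

In particular, $(0,0)$ is a Nash equilibrium. We choose units so that $u_i(0)=1$ and $\pi_i''(0;\theta_i^\star)=-1$. Then $f_i'(0)=1$, so $f_i(b)$ has the sign of $b$ and $|f_i(b)|\asymp\min(1,|b|)$.

**Assumption 2 (Spillover and noise).** We have $g_i>0$ and $\omega_i:=u_i'(0)\ge0$. The vectors $(\epsilon_{1,t},\epsilon_{2,t})$ are i.i.d., centred and sub-Gaussian, with nonsingular covariance.

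When the $u_i$ are constant, any nonzero spillovers can be made positive by reversing the orientation of the actions.

**Assumption 3 (Radii).** The radii $\beta_i=\beta_i(n)$ are constant over the rounds. They satisfy $\beta:=\beta_1\asymp\beta_2$ and $\sqrt{\log\log n}\ll\beta\le(\log n)^C$.

This is the range of radii used by Fan, Tan and Wei.

The first $n$ rounds form the *history*. Their actions may be chosen by any nonanticipating rule, and their outcomes follow Section 2.1. We consider two kinds of history.

**Definition 1.** A history is *incumbent* if all its actions are $0$. It is *stable* if, for a constant $c>0$, a deterministic sequence $\eta_n\to0$, and both $i$,

$$c\le\frac{S_{i,n}}{\beta_i\sqrt n}\le1-c,\qquad |\mu_{i,n}|+|b_{i,n}|\le\eta_n\Big(\frac{\beta^2}{n}\Big)^{1/4},\qquad \sum_{t\le n}|x_{i,t}|^3\le\eta_n\beta\sqrt n .$$

The design found by Fan, Tan and Wei in dimension two has $S_{i,n}\sim\sqrt{2/3}\,\beta_i\sqrt n$ and is of the stable kind. So, with probability tending to one, is a pilot study that uses independent fair coins to choose the actions $\pm(\beta_i/2)^{1/2}n^{-1/4}$.

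### 3.2 Main theorems: collusion and failure of inference

**Lemma 1 (The Lindahl point).** There is a unique $z=(z_1,z_2)$ with positive coordinates such that

$$z_i=f_i(g_iz_j/z_i),\qquad i=1,2.$$

It satisfies $\Pi_i(z)>\Pi_i(0,0)$ for both $i$. Every other action pair is strictly worse than $z$ for at least one learner.

At $z$, neither learner would like both deviations from the status quo to be scaled by a common factor. We assume from now on that each $z_i$ lies in the interior of $\mathcal X_i$.

**Theorem 1 (Convergence to the Lindahl point).** Let Assumptions 1–3 hold, and fix $\varepsilon>0$. Let $\mathcal H_n$ be an event, determined by the first $n$ rounds, on which the history is incumbent or stable. Suppose both learners run LinUCB from round $n+1$ on. Then on $\mathcal H_n$, outside an event of probability $o(1)$, the following hold for both $i$ and all $(1+\varepsilon)n\le t\le n^{6/5}$:

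$$|x_{i,t}-z_i|\le n^{-1/5},\qquad \big\|\widehat\theta_{i,t}-\theta_i^\star-(0,\,g_iz_j/z_i)\big\|\le n^{-1/5},\qquad \lambda_{\min}(\Lambda_{i,t})\ge c\,n .$$

By the end of this interval the history is a vanishing fraction of the data. The limit does not depend on the radii, the noise law or the history.

**Examples.**

- *The unit disk.* Take $k_i(x)=\sqrt{1-x^2}$, $\theta_i^\star=(1,0)$, $u_i=1$ and $v_i=0$. This is the geometry of Fan, Tan and Wei with $d=2$. After round $n$, LinUCB on the full disk selects the same actions as on this half-circle. If $g_1=g_2=g$, then $z_i=g/\sqrt{1+g^2}$.
- *Quadratic cost.* Take $k_i=u_i=1$ and $\pi_i(x;\theta_i^\star)=-x^2/2$. Then $z_i=(g_i^2g_j)^{1/3}$.
- *Bertrand competition.* Let demand be $A_i-B_ip_i+\gamma_ip_j$, with $\gamma_i>0$ and positive prices. Let $x_i$ be the deviation of $p_i$ from the Nash price, and take $k_i=1$, $u_i=p_i$ and $v_i=0$. In the symmetric case with $B>\gamma$, prices move from $A/(2B-\gamma)$ to the monopoly price $A/(2B-2\gamma)$. In the asymmetric case they move to a point on the firms' profit frontier.

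**Corollary 1 (Failure of inference).** In Theorem 1, suppose $\mathbb P(\mathcal H_n)\to1$, and put $T=2n$. Then, in probability,

$$\Lambda_{i,T}/n\to\phi_i(0)\phi_i(0)^\top+\phi_i(z_i)\phi_i(z_i)^\top\succ0 .$$

Nevertheless, any set $\{\theta:\|\theta-\widehat\theta_{i,T}\|_{\Lambda_{i,T}}\le R_T\}$ with $R_T=o_p(\sqrt T)$ contains $\theta_i^\star$ with probability tending to zero. This includes the Wald set and LinUCB's own confidence set.

The fitted model predicts the mean outcome correctly at both $0$ and $z_i$, the two points that carry almost all of the data.

**Corollary 2 (Cold start).** Let Assumptions 1 and 2 hold. Suppose both learners run LinUCB from round one up to a horizon $T$, with radii satisfying Assumption 3 for $n=T$. For any $\eta_T\to0$, let $\mathcal E_T$ be the event that, for both $i$ and all $T^{1/4}\le t\le T$,

$$\Big|\frac{S_{i,t}}{\beta_i\sqrt{2t/3}}-1\Big|\le\eta_T,\qquad |\mu_{i,t}|+|b_{i,t}|\le\frac{\eta_T\,\beta_i}{\sqrt{S_{i,t}}}.$$

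Then $\mathbb P(\mathcal E_T)\to0$.

On the disk, $\mathcal E_T$ is the conclusion of Propositions 3 and 4 of Fan, Tan and Wei, written in our coordinates. None of their results is used in our proofs.

### 3.3 Technical overview

Near the equilibrium, optimism displaces each action from its historical mean by an amount $y_i$. The size of $y_i$ is essentially fixed. Its sign is that of a statistic $W_i$, which evolves as

$$\Delta W_i\approx y_1y_2+y_i\epsilon_i/g_i .$$

Thus $|W_i|$ grows when $y_j>0$, that is, when learner $i$ does better than usual, and shrinks otherwise. A learner keeps its direction while it wins and reverses it after losing for long enough. The spillover term is of second order in the displacement, whereas the forces that produce single-learner stability are of third order.

The positive quadrant therefore absorbs $(W_1,W_2)$ once it is entered deeply enough. The difficulty is to show that this happens with probability tending to one. The walk can spend a long time near a negative half-axis, where one learner deviates and the other alternates. We show that this state cannot last. We then use a logarithmic Lyapunov function to obtain many attempts at escape from the origin.

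## 4 Evolution of the joint design

For $t>n$, define

$$y_{i,t}=x_{i,t}-k_i(x_{i,t})\mu_{i,t-1},\qquad G_t=\sum_{n<s\le t}y_{1,s}y_{2,s},\qquad \xi_{i,t}=\sum_{n<s\le t}y_{i,s}\epsilon_{i,s}.$$

From now on an unsubscripted $S$ means $S_1+S_2$. Put $\nu=n$ for a stable history and $\nu=n^{1/3}$ for an incumbent one. Also put

$$\rho^2=\frac{\beta}{\sqrt\nu},\qquad \rho_i^2=\frac{\beta_i^2}{S_i}-\frac{S_i}{N_i},\qquad Z_i=b_i-\mu_i+\omega_i\ell_i,\qquad W_i=\frac{S_iZ_i}{g_i}.$$

Let $\Gamma=(\beta\log n)^3$, and fix a constant $K\ge4\max_i\beta_i/(\beta g_i)$.

A state at a time $t=n+o(n)$ is **regular** if, for both $i$,

$$N_i\sim n,\quad S_i\asymp\nu\rho^2,\quad \rho_i^2\asymp\rho^2,\quad \mu_i=o(\rho),\quad \ell_i-g_i\mu_j=O(\rho^2),\quad S_ib_i=g_iG+o(S\rho).$$

In a regular state, $S\rho^2\asymp\beta^2$ and $S\rho\asymp\beta\sqrt S$. A regular state is **local** if $G=O(S\rho)$, and **locked** if $G\ge K\beta\sqrt S$. A local state is **balanced** if $\max_i|W_i|\le\Gamma^4$, and **aligned** if $\min_iW_i\ge\Gamma$.

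Each of the following statements holds on $\mathcal H_n$, outside an event of probability $o(1)$.

**Phase I: Return to the origin.**

**Proposition 1.** At some time $n+o(n)$, the state is balanced, aligned or locked.

**Phase II: Synchronization.**

**Proposition 2.** A balanced state becomes aligned within $\nu^{0.6}$ rounds.

**Phase III: Amplification.**

**Proposition 3.** An aligned state becomes locked within $\widetilde O(\nu^{3/4})$ rounds. From a locked state, there is a time $t_4=n+o(n)$ at which, for both $i$,

$$N_i\sim n,\qquad S_i=\widetilde O(n^{1/2}),\qquad |\mu_i|+|\ell_i|=\widetilde O(n^{-1/4}),\qquad b_i=O(1).$$

Moreover, $x_{i,t}\to z_i$ uniformly over $n^{0.51}\le t-t_4\le n^{0.8}$.

**Phase IV: Persistence.**

**Proposition 4.** For $n^{0.55}<\tau=t-t_4\le n^{6/5}$, put $m=\min(\tau,n)$. Then $\lambda_{\min}(\Lambda_{i,t})\ge cm$, and

$$|x_{i,t+1}-z_i|+\big\|\widehat\theta_{i,t}-\theta_i^\star-(0,g_iz_j/z_i)\big\|\le C\,(n^{0.55}/m)^{0.45}.$$

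## 5 Conclusion and future work

Optimism supplies the information that randomization would supply, but not the independence. Two LinUCB learners that affect each other synchronize their experiments, attribute the joint effect to their own actions, and move to an efficient outcome. This is a failure of inference and, in a market, a form of collusion.

The results are limited to two learners with scalar actions and linear spillover. The exponent $6/5$ is not optimized, and we make no claim about the limit $t\to\infty$ for fixed $n$. From a cold start we exclude the single-learner regime but do not identify what replaces it. Larger networks, vector actions and Thompson sampling are left open.

## A Technical preparations

### A.1 Recursions and noise bounds

In this subsection we drop the index $i$, including on $S_i$. Let $e=g_ix_j+\epsilon_i$, $N^+=N+k^2$ and $\iota=N/N^+$. Direct calculation gives the one-round updates

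$$\mu^+=\mu+\frac{ky}{N^+},\qquad \ell^+=\ell+\frac{k(e-k\ell)}{N^+},\qquad S^+=S+\iota y^2,\qquad S^+b^+=Sb+\iota y(e-k\ell).\tag{1}$$

With $y=x-k(x)\mu$, the index is

$$I(x)=\pi(x;\theta^\star)+u(x)\Big\{k(x)\ell+by+\beta_i\sqrt{k(x)^2/N+y^2/S}\Big\}.\tag{2}$$

Equivalently, the action is $F(\tilde a,\tilde b)$, where $(\tilde a,\tilde b)$ maximizes the optimal perceived payoff over the ellipse

$$N(\tilde a+\mu\tilde b-\ell)^2+S(\tilde b-b)^2\le\beta_i^2.\tag{3}$$

We will have $|\tilde a|\le a_0$ whenever this representation is used.

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $a_r$ be predictable vectors, let $\epsilon_r$ be conditionally $\sigma$-sub-Gaussian, and let $V_t=V+\sum_{r\le t}a_ra_r^\top$ with $V\succ0$ fixed. With probability $1-\delta$, for all $t$,

$$\Big\|\sum_{r\le t}a_r\epsilon_r\Big\|^2_{V_t^{-1}}\le\sigma^2\log\frac{\det V_t}{\delta^2\det V}.$$

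Take a union bound over starting times. Outside an event of probability $o(1)$, for all $s<t\le n^2$ (with $s\ge n$ in the last bound),

$$|\epsilon_t|\le\log n,\qquad \Big|\sum_{s<r\le t}k\epsilon_r\Big|\le\log n\sqrt{t-s},\qquad \Big\|\sum_{s<r\le t}\phi\,\epsilon_r\Big\|_{\Lambda_t^{-1}}\le\log n,$$

$$|\xi_t-\xi_s|\le\log n\,\sqrt{1+S_t-S_s}.\tag{4}$$

Next apply the scalar inequality with $O(\log n)$ dyadic values of $V$, each with $\delta=(\log n)^{-2}$. Since $\beta\gg\sqrt{\log\log n}$, this gives

$$|\xi_t|=o(\beta)\sqrt{S_t}\quad(n\le t\le n^2),\qquad \max_{t\le2n}\Big|\sum_{r\le t}k\epsilon_r\Big|=o(\beta\sqrt n).\tag{5}$$

All pathwise statements below are made on the event that (4) and (5) hold.

### A.2 Auxiliary lemmas

**Lemma 2 (The optimistic action).** In a local state, the next action satisfies $c\rho\le|y_i|\le C\rho$. It satisfies $y_iW_i>0$ if $|W_i|\ge C\beta^2$. If $b_i=o(\rho)$, then $|y_i|\sim\rho_i$.

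*Proof.* In a local state $b_i=O(\rho)$. So (3) and the Lipschitz property of $F_i$ give $x_i=O(\rho)$. On any range $|x|\le C\rho$, Taylor expansion of (2) gives

$$I(x)=\text{const}+Z_iy+E(y)+O(\rho^3),\qquad E(y)=\beta_i\sqrt{1/N_i+y^2/S_i}-y^2/2.\tag{6}$$

Completing the square,

$$E(\rho_i)-E(y)=\frac{S_i}2\Big(\sqrt{1/N_i+y^2/S_i}-\beta_i/S_i\Big)^2\asymp(|y|-\rho_i)^2.$$

Compare the maximizer with $y=\rho_i\operatorname{sign}Z_i$. This yields

$$c(|y_i|-\rho_i)^2\le|Z_i|\,(|y_i|-\rho_i)+O(\rho^3).$$

Hence $\rho_i-O(\rho^{3/2})\le|y_i|\le\rho_i+O(|Z_i|+\rho^{3/2})$. Comparing the maximizer with $-y_i$ gives $Z_iy_i\ge-O(\rho^3)$. So the signs of $y_i$ and $Z_i$ agree once $|Z_i|\ge C\rho^2$. ∎

In a local state, (1) and Lemma 2 give

$$\Delta(S_ib_i)=g_iy_1y_2+y_i\epsilon_i+O\big(\rho\,|\ell_i-g_i\mu_j|+\rho^4\big).\tag{7}$$

**Lemma 3 (Short runs).** Suppose the state at time $t_1$ is local.

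(a) It remains local for $O(S/\rho)$ further rounds, as long as $G=O(S\rho)$.

(b) For $t_1\le t\le t_1+\nu^{0.6}$, the state is local and
$$W_{i,t}-W_{i,t_1}=G_t-G_{t_1}+(\xi_{i,t}-\xi_{i,t_1})/g_i+o(1).$$

(c) On the same interval there are processes $w_{i,t}=W_{i,t}+O(\beta^2)$ that satisfy exactly
$$w_{i,t}=w_{i,t-1}+y_{1,t}y_{2,t}+y_{i,t}\epsilon_{i,t}/g_i,\tag{8}$$
and $y_{i,t}w_{i,t-1}>0$ whenever $|w_{i,t-1}|\ge\nu^{-0.1}$.

*Proof.* (a) Over such a run, (1) and (4) show that $S_i$ changes by $O(S\rho)=o(S)$, and that $\mu_i$ and $\ell_i$ change by $O(\rho^2)$. By (7), $S_ib_i-g_iG$ changes by $\widetilde O(\sqrt{S\rho})+O(\beta^2)=o(S\rho)$.

(b) Over $\nu^{0.6}$ rounds, (1), (4) and (7) give

$$\Delta G=\widetilde O(\nu^{0.1}),\qquad \frac{\Delta N_i}{N_i},\ \frac{\Delta S_i}{S_i},\ \Delta b_i=\widetilde O(\nu^{-0.4}),\qquad \Delta\mu_i,\ \Delta\ell_i=\widetilde O(\nu^{-0.65}).\tag{9}$$

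The accumulated error in (7) is $\widetilde O(\nu^{-0.15})$. So are $b_i\Delta S_i$, $\Delta(S_i\mu_i)$ and $\Delta(S_i\ell_i)$. This proves (b), and also

$$S_{i,t_1}(b_{i,t}-b_{i,t_1})=g_i(G_t-G_{t_1})+\xi_{i,t}-\xi_{i,t_1}+\widetilde O(\nu^{-0.15}).\tag{10}$$

(c) Substituting (9) into (2) gives, uniformly for $|x|\le C\rho$,

$$I_{i,t}(x)=I_{i,t_1}(x)+(b_{i,t}-b_{i,t_1})x+\text{const}+\widetilde O(\nu^{-0.9}).$$

Let $J_\pm(\sigma)$ be the maximum of $I_{i,t_1}(x)+\sigma x$ over $c\rho\le\pm x\le C\rho$. Choose the constants so that these ranges contain the actions in Lemma 2 and the maximizers $\pm\rho_i$ of $E$ in their interiors.

The function $J_+-J_-$ is continuous and increases at rate at least $2c\rho$. By (6), its zero is $\sigma_i=-Z_{i,t_1}+O(\rho^2)$. It follows that the next action has the sign of $b_{i,t}-b_{i,t_1}-\sigma_i$, unless this number is $\widetilde O(\nu^{-0.65})$.

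Start (8) at $w_{i,t_1}=-S_{i,t_1}\sigma_i/g_i$. The claims now follow from (10) and (b), since $x_i$ and $y_i$ have the same sign. ∎

When we apply martingale arguments to (8), we stop at time $t_1+\nu^{0.6}$ or at the first violation of (4)–(5). After that we continue the process with $y_i=\pm\rho$, according to the sign of $w_i$. The properties $|y_i|\asymp\rho$, (8), and the sign rule then hold surely. We call $\rho^2(t-t_1)$ the *clock time*.

**Lemma 4 (Comparable information).** Let $S_1,S_2$ be positive nondecreasing sequences whose initial ratio lies in $[1/A,A]$. Suppose that $\Delta S_i\le AS_i$ always, and that $\Delta S_i\le A\,\Delta S_j$ whenever $S_i\ge S_j$. Then $S_i\le(A+1)S_j$ always.

*Proof.* If $S_i<S_j$, then $S_i+\Delta S_i\le(A+1)S_j$. Otherwise, add $\Delta S_i\le A\Delta S_j$ to the induction hypothesis. ∎

## B Analysis of the four phases

### B.1 Analysis of Phase I (proof of Proposition 1)

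**Step 1: reduction to a split state.** Divide time into blocks of $\lfloor c_0\Gamma/\rho^2\rfloor$ rounds, with $c_0$ small. In a block, the noise term of Lemma 3(b) is $o(\Gamma)$ by (4). Lemmas 2 and 3 then give two facts about a block that starts in a local state.

- **(B1)** Each $W_i$ moves by at most $\Gamma/4$ during the block.
- **(B2)** If $|W_1|,|W_2|\ge\Gamma/2$ at its start, then $G$, $W_1$ and $W_2$ all move by at least $c\Gamma$ in the direction $\operatorname{sign}(W_1W_2)$.

Consider a local state that is neither aligned nor balanced. Either $\min_iW_i\le-\Gamma$ or, after relabelling, $|W_2|<\Gamma$ and $W_1>\Gamma^4$.

In the second case we use (8). While $w_1\ge1$, the sign rule gives $w_2y_1y_2\ge-o(\rho^2)$. Hence $\mathbb E[\Delta(w_2^2)]\ge c\rho^2$, where here and below expectations of increments are conditional on the past. The expected clock time until $|w_2|\ge2\Gamma$ or $w_1<1$ is therefore $O(\Gamma^2)$. In clock time $\Gamma^3$, the coordinate $w_1$ moves by $O(\Gamma^3)$. So with probability tending to one, $|w_2|$ reaches $2\Gamma$ first. The state is then aligned, or it falls in the first case.

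In the first case, apply (B2). If $\max_iW_i\ge\Gamma/2$, both coordinates decrease. If $\max_iW_i\le-\Gamma/2$, both increase. By (B1), we reach $|\max_iW_i|<\Gamma/2$ after $O(1+\max_i|W_i|/\Gamma)$ blocks. Altogether Step 1 takes $O(S/\rho)$ rounds, and it changes $G$ by $O(\max_i|W_i|+\Gamma^4)$, with $W$ evaluated at the start.

If the resulting state is not balanced, then after relabelling

$$|W_1|\le\Gamma,\qquad W_2<-\Gamma^4.\tag{11}$$

We call such a state *split*. By (B1) and (B2), $W_1$ is pushed toward zero from both sides, so $|W_1|\le3\Gamma/4$ at the end of each block. Hence (11) persists, for as long as the state is local, until the state becomes balanced. It remains to show that (11) cannot last.

**Step 2: stable histories.** Choose $\delta=\delta_n\to0$ so slowly that $\delta\ge1/\log n$, that $\eta_n=o(\delta)$, and that the $o(\beta)$ in (5) is $o(\delta\beta)$. We work on $n\le t\le n+\delta n$.

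First we control the level error. We have $|k_i(x)-1|\le Cx^2$, and $\sum_{s\le t}x_{i,s}^2\le S_i+N_i\mu_i^2$. Thus $N_i=t+O(\beta\sqrt n)$ while the state is local. Moreover,

$$N_i\ell_i=O(1)+\sum_{s\le t}k_i(x_{i,s})(g_ix_{j,s}+\epsilon_{i,s}),\qquad N_j\mu_j=\sum_{s\le t}k_j(x_{j,s})x_{j,s}.$$

By Cauchy–Schwarz, $\ell_i=o(1)$. Subtract the two identities and use (5) and the bound on $\sum|x|^3$. This gives

$$\ell_i-g_i\mu_j=o(\rho^2).$$

The same estimates hold at $t=n$, so the state at time $n$ is local, with $W_i=o(\delta S\rho)$.

While the state is local, (1) gives $\mu_i=O(\delta\rho)$ and $S_{i,t}\sim S_{i,n}$. Summing (7) and using $n\rho^2\asymp S$, we obtain

$$S_ib_i=g_iG+o(\delta S\rho),\qquad W_i=G-S_i\mu_i/g_i+\omega_iS_i\mu_j+o(\delta S\rho).\tag{12}$$

During Step 1, $G=o(\delta S\rho)$. During a split, (11) and (12) give $G=O(\delta S\rho)$. By induction, the state stays local, with $b_i=o(\rho)$, until it is aligned or balanced.

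Suppose neither has happened by time $n+\delta n$. Then the state is split for all but $o(\delta n)$ of these rounds. By Lemma 2, $y_2=-(1+o(1))\rho_2$ during the split, with $\rho_2$ evaluated at time $n$. At time $n+\delta n$, therefore,

$$G=-\rho_2\sum y_{1}+o(\delta n\rho^2).$$

But $G=O(\delta S\rho)=o(\delta n\rho^2)$. So $\sum y_1=o(\delta n\rho)$, and (1) gives

$$\mu_1=o(\delta\rho),\qquad \mu_2=-(1+o(1))\,\delta\rho_2.$$

Substituting into (12),

$$W_2-W_1=\delta\rho_2\,(S_2/g_2+\omega_1S_1)+o(\delta S\rho)>0.$$

This contradicts (11).

**Step 3: incumbent histories.** Here $\nu=n^{1/3}$, and we work on $n\le t\le n+\nu\log n$. By (1) and (4),

$$\mu_i=\widetilde O(n^{-2/3}),\qquad \ell_i=\widetilde O(n^{-1/2}),\qquad S_ib_i=g_iG+\xi_i+O(1).\tag{13}$$

In particular $b_i=\widetilde O(n^{1/6})$. So on the ellipse (3) we have $\tilde a=\widetilde O(n^{-1/2})$, while $\tilde b$ ranges over the interval $b_i\pm\beta_i/\sqrt{S_i}$.

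Let $V(b)=\max_x\pi_i(x;\theta_i^\star+(0,b))$. Since $V'(b)=f_i(b)u_i(f_i(b))$, we have $V(b)-V(0)\asymp\min(b^2,|b|)$. The optimistic $\tilde b$ maximizes $V$ over its interval up to an error $\widetilde O(n^{-1/2})$, which is negligible compared with $\min(1,\beta^2/S_i)$. Hence $|\tilde b|\asymp|b_i|+\beta/\sqrt{S_i}$. With (5) and (13), this gives

$$|y_i|\sim|x_i|\asymp\min\big(1,\ |G|/S_i+\beta/\sqrt{S_i}\big).\tag{14}$$

The right side decreases in $S_i$, so Lemma 4 gives $S_1\asymp S_2$. If $G\le-K\beta\sqrt S$, both actions are negative and $G$ increases. Thus $G\ge-K\beta\sqrt S-O(1)$ at all times.

Put $S_*=\beta\sqrt\nu$ and fix a large constant $L$. By (14), $S$ reaches $LS_*$ within $O(L^2\nu)$ rounds. While $S_*\le S\le LS_*$, the state is either locked or local. If it does not become locked, aligned or balanced, Step 1 shows that it is split throughout $2S_*\le S\le LS_*$.

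By (13),

$$W_1-W_2=\xi_1/g_1-\xi_2/g_2+O(1).$$

The martingale on the right has predictable variance comparable to $S-S_n$. Its increments have bounded fourth moments, of the order of their squared variances. By the martingale functional central limit theorem (Hall and Heyde, 1980, Chapter 4), after division by $\sqrt{S_*}$ and indexing by its variance, it converges to Brownian motion.

So, with limiting probability tending to one as $L\to\infty$, it takes values above $\sqrt{S_*}$ and below $-\sqrt{S_*}$ while $2S_*\le S\le LS_*$. This is incompatible with (11). The later phases apply for each fixed $L$, and we let $L\to\infty$ after $n\to\infty$. ∎

### B.2 Analysis of Phase II (proof of Proposition 2)

We use the process (8), which starts from $|w|=O(\Gamma^4)$. It suffices to reach $\min_iw_i\ge2\Gamma$ within clock time $\nu^{0.1}$. The increment $\Delta w$ has mean $O(\rho^2)$, covariance between $c\rho^2I$ and $C\rho^2I$, and $p$-th moments $O(\rho^p)$.

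**Step 1: recurrence.** For constants $A,L,R\ge1$ to be chosen, set

$$D=w_1-w_2,\qquad m=\max_iw_i,\qquad h(s)=\sqrt{L^2+\min(s+1,0)^2},\qquad H=D^2+Ah(m),$$

and let $\mathcal B=\{|D|<R,\ m>-L-1\}$. We claim that

$$\mathbb E[\Delta\log H]\le-c\rho^2/H\qquad\text{outside }\mathcal B.\tag{15}$$

The increment $\eta=\Delta D$ has mean zero and variance $v\in[c\rho^2,C\rho^2]$. Let $i$ attain the maximum $m$, and put $\chi=h(w_i+\Delta w_i)-h(w_i)$. Since $h$ is nonincreasing,

$$\Delta H\le U:=2D\eta+\eta^2+A\chi.$$

We have $|h'|\le1$ and $h''\le1/L$. Also $h'(m)\ne0$ only if $m<-1$, and then $y_1y_2\ge c\rho^2$. Therefore

$$\mathbb EU\le v+CA\rho^2/L-cA|h'(m)|\rho^2.$$

Choose $A$ large and then $L$ large. Then $\mathbb EU\le3v/2$ everywhere. Moreover $\mathbb EU\le-v$ when $m\le-L-1$, because there $|h'(m)|\ge1/\sqrt2$. In that region, (15) follows from concavity of the logarithm.

In the remaining region, $m>-L-1$ and $|D|\ge R$. There $H=D^2+O(AL)$, and $\|U-2D\eta\|_{L^3}\le CA\rho$. Use $\log(1+s)\le s-s^2/2+s^3/3$, valid for all $s>-1$. It gives

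$$\mathbb E[\Delta\log H]\le\frac vH\Big(\frac32-2+O(1/R)\Big).$$

Taking $R$ large proves (15).

Start from any point with $H=\widetilde O(1)$, and stop on entering $\mathcal B$ or when $H\ge\nu^{0.05}$. Since $\log H\ge0$, (15) shows that the second exit has probability $O(\log\log n/\log n)$. It also shows that the expected clock time is $\widetilde O(\nu^{0.05})$. So, with probability tending to one, $\mathcal B$ is reached within clock time $\nu^{0.06}$.

**Step 2: entering the positive quadrant.** Fix a constant $M\ge2$, and let $\varrho(w)$ be the distance from $w$ to $[M,\infty)^2$. On $\mathcal B$ we have $\varrho\le R_1$, for a constant $R_1$.

Suppose $\varrho\ge1$. Let $e$ be the unit vector pointing from the nearest point of the quadrant to $w$. Then

$$\Delta\varrho\le\zeta:=\langle e,\Delta w\rangle+|\Delta w|^2/2.$$

We have $\mathbb E\zeta\le C\rho^2$, $\mathbb E\zeta^2\ge c\rho^2$ and $\mathbb E|\zeta|^3\le C\rho^3$. Use $e^s\ge1+s+s^2/2+s^3/6$. For a large constant $\lambda$ and all large $n$, it gives

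$$\mathbb E\,e^{-\lambda\Delta\varrho}\ge1+\rho^2.$$

Stop the bounded submartingale $e^{-\lambda\varrho}$ when $\varrho\le1$ or $\varrho\ge R_1+1$. The expected clock time is $O(1)$. The first exit has probability at least $e^{-\lambda R_1}-e^{-\lambda(R_1+1)}>0$, and at that exit $\min_iw_i\ge M-1$.

**Step 3: staying there.** While $\min_iw_i\ge1$, each coordinate has drift at least $c\rho^2$. For a small constant $\lambda'$, the sub-Gaussian bound makes each $e^{-\lambda'w_i}$ a supermartingale up to the time this fails. So the probability of ever reaching $\min_iw_i<1$ is at most $2e^{-\lambda'(M-2)}$. Choose $M$ so that this is at most $1/2$.

The martingale part of $w_i$ is $O_p(\sqrt\Gamma)$ over clock time $C\Gamma$. Hence, with probability at least $1/3$, both coordinates exceed $2\Gamma$ after that time.

Steps 1–3 form an attempt that succeeds with probability at least some constant $p>0$. With probability tending to one, an attempt takes clock time at most $2\nu^{0.06}$ and, if it fails, ends with $H=\widetilde O(1)$. For any fixed $J$, the probability that $J$ successive attempts do not yield success in the available time is at most $(1-p)^J+o(1)$. Let $J\to\infty$. ∎

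### B.3 Analysis of Phase III (proof of Proposition 3)

**Step 1: locking.** From an aligned state, (B2) increases $G$, $W_1$ and $W_2$ by at least $c\Gamma$ in every block. By Lemma 3(a), the state becomes locked after $O(S/\rho)$ rounds.

**Step 2: growth to order one.** Let the state be locked at time $t_3$, and put $R_t=G_t/S_t$. Note that $R_t\le1$. We show by induction on $t\in[t_3,t_3+n^{0.9}]$ that

$$G\ge K\beta\sqrt S,\qquad S_1\asymp S_2,\qquad |\mu_i|+|\ell_i|=o(R_t),\qquad b_i\sim g_iG/S_i.\tag{16}$$

These hold at $t_3$. Suppose they hold up to the current time. By the choice of $K$, every point of the ellipse (3) has $\tilde b\in[\frac12,2]\,g_iG/S_i$ and $\tilde a=o(R_t)$. Hence

$$y_i\sim x_i\asymp\min(1,G/S_i),\tag{17}$$

with constants that do not depend on those in $S_1\asymp S_2$. In particular, both actions are positive.

Lemma 4 now preserves $S_1\asymp S_2$. Consequently $y_1\asymp y_2$, and $\Delta G\ge\kappa\,\Delta S$ for a constant $\kappa\in(0,1)$. This preserves $G\ge K\beta\sqrt S$, because $\beta/\sqrt S\to0$. It also gives $R_t\ge\min(R_s,\kappa)\ge\kappa R_s$ for $t_3\le s\le t$.

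So all actions since $t_3$ are $O(R_t)$. By (1) and (4), $\mu_i$ and $\ell_i$ have changed by $O(n^{-0.1}R_t)+\widetilde O(n^{-0.55})=o(R_t)$. Finally, (1) gives

$$\Delta(S_ib_i)=(1+o(1))\,g_iy_1y_2+\iota\,y_i\epsilon_i.$$

The noise terms sum to $o(\beta\sqrt S)=o(G)$, by (5) and $1-\iota=O(1/n)$. This closes the induction.

Let $t_4$ be the first time at which $S\ge2S_{t_3}$. Before $t_4$, (17) gives $\Delta G\ge c\,G^2/S_{t_3}^2$. So $1/G$ falls by at least $c/S_{t_3}^2$ in each round, and

$$t_4-t_3\le CS_{t_3}^2/G_{t_3}=\widetilde O(n^{3/4}).$$

At time $t_4$ we have $S=\widetilde O(n^{1/2})$, $b_i=O(1)$ and $R\ge\kappa/2$. By Cauchy–Schwarz, $\sum_{n<s\le t_4}|y_{i,s}|=\widetilde O(n^{3/4})$. So (1) and (4) give $|\mu_i|+|\ell_i|=\widetilde O(n^{-1/4})$.

**Step 3: identification of the limit.** For $t_4\le t\le t_4+n^{0.8}$, put

$$\tau=t-t_4+S_{t_4},\qquad M=(M_1,M_2,M_3)=(S_1,G,S_2)/\tau.$$

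The actions are now bounded below, so the coordinates of $M$ stay in $[c,C]$. Define

$$X_1(M)=f_1(g_1M_2/M_1),\qquad X_2(M)=f_2(g_2M_2/M_3).$$

By (16), uniformly on this interval, $x_i=X_i(M)+o(1)$ and

$$\Delta M=\frac1{\tau+1}\Big\{(X_1^2,\ X_1X_2,\ X_2^2)-M+o(1)\Big\}.$$

We use the ODE method of stochastic approximation (Benaïm, 1999). Take any times $t(n)$ with $n^{0.51}\le t(n)-t_4\le n^{0.8}$. Interpolate $M$ in the variable $\log\tau$, with the origin placed at $t(n)$. Since $S_{t_4}=\widetilde O(n^{1/2})$, the Arzelà–Ascoli theorem gives a subsequence that converges to a solution of

$$\dot M=(X_1^2,\ X_1X_2,\ X_2^2)-M$$

on $(-\infty,0]$, with values in $[c,C]^3$.

Along this solution, put

$$m_1=\frac{M_2}{M_1},\qquad m_2=\frac{M_3}{M_2},\qquad m_0=\frac{X_2}{X_1}=\frac{f_2(g_2/m_2)}{f_1(g_1m_1)}.$$

Then

$$\dot m_1=\frac{X_1^2}{M_1}(m_0-m_1),\qquad \dot m_2=\frac{X_1X_2}{M_2}(m_0-m_2).$$

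Both rates are at least some $c>0$. The quantity $m_0$ is a Lipschitz function of $(m_1,m_2)$ that is nonincreasing in each argument. Let $d$ be the diameter of $\{m_0,m_1,m_2\}$.

- If $m_0$ is the largest of the three, then $m_1$ and $m_2$ increase, so $m_0$ does not increase. The smallest increases at rate at least $cd$.
- If $m_0$ is the smallest, the symmetric statement holds.
- If $m_0$ lies between the other two, both move toward it, with total speed at least $cd$.

Thus $\dot d\le-cd$ almost everywhere. Since $d$ is bounded on $(-\infty,0]$, it vanishes identically. Then $m_1=m_2=X_2/X_1$, so $X$ solves the equations of Lemma 1. Hence $X=z$. As the times $t(n)$ were arbitrary, the convergence is uniform. ∎

### B.4 Analysis of Phase IV (proof of Proposition 4)

Let $\tau=t-t_4$, $m=\min(\tau,n)$ and $\tau_0=\lceil n^{0.55}\rceil$. Let $\bar x$ be the mean action pair over $(t_4,t]$. For a small constant $\delta>0$, define

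$$e_i=\frac{\bar x_i}{z_i}-1,\qquad Q=\sum_{t_4<s\le t}|x_s-z|^2,\qquad \delta_\tau=\delta\,(\tau_0/m)^{0.45}.$$

We prove by induction on $\tau\in[\tau_0,n^{6/5}]$ that

$$\|e\|_\infty\le\delta_\tau,\qquad Q\le B\,\tau\,\delta_\tau^2,\tag{18}$$

where $B$ is a constant that does not depend on $\delta$. Proposition 3 gives (18) at $\tau_0$.

**Step 1: the regression is a secant.** Assume (18). Let $\bar\phi_i$ be the mean feature vector over $(t_4,t]$. Then

$$\Lambda_{i,t}\succeq N_{i,t_4}(1,\mu_{i,t_4})(1,\mu_{i,t_4})^\top+\tau\,\bar\phi_i\bar\phi_i^\top\succeq c\,m\,I,$$

because $\mu_{i,t_4}\to0$ and the second coordinate of $\bar\phi_i$ is close to $z_i>0$.

Put $b^\circ=g_i\bar x_j/\bar x_i$ and $\theta^\circ=\theta_i^\star+(0,b^\circ)$. With sums over $(t_4,t]$,

$$\Lambda_{i,t}(\widehat\theta_{i,t}-\theta^\circ)=\Lambda_{i,t_4}(\widehat\theta_{i,t_4}-\theta^\circ)+\sum\phi_i(x_{i,s})\epsilon_{i,s}+\sum\phi_i(x_{i,s})\,(g_ix_{j,s}-b^\circ x_{i,s}).$$

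We bound the three terms in turn. The first has $\Lambda_{i,t}^{-1}$-norm at most $\|\widehat\theta_{i,t_4}-\theta^\circ\|_{\Lambda_{i,t_4}}$, which is $\widetilde O(n^{1/4})$ by Proposition 3. The second has $\Lambda_{i,t}^{-1}$-norm at most $\log n$, by (4).

In the third, the numbers $g_ix_{j,s}-b^\circ x_{i,s}$ sum to zero, and their squares sum to $O(Q)$. We may therefore subtract $\phi_i(z_i)$ from each feature vector. Since $z_i$ is interior, $|\phi_i(x)-\phi_i(z_i)|\le C|x-z_i|$ on $\mathcal X_i$. By Cauchy–Schwarz, the third term is $O(Q)$.

Hence $\widehat\theta_{i,t}$, and every point of the confidence ellipse, lies within distance

$$CQ/m+\widetilde O(n^{1/4}m^{-1/2})$$

of $\theta^\circ$. For $\tau\le n^{6/5}$ we have $\tau\delta_\tau/m\le\delta$, so $Q/m\le B\delta\,\delta_\tau$. The second term is $\widetilde O(n^{-0.025})\,\delta_\tau/\delta$. The distance is therefore at most $(CB\delta+o(1))\,\delta_\tau$.

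**Step 2: contraction.** Since $f_i$ is nondecreasing and Lipschitz,

$$f_i(b^\circ)/z_i-1=L_i\,(e_j-e_i)\qquad\text{for some }L_i\in[0,C].$$

Given $B$, choose $\delta$ small. Step 1 and the Lipschitz property of $F_i$ then give

$$x_{i,t+1}/z_i-1=L_i(e_j-e_i)+\text{err}_i,\qquad |\text{err}_i|\le\delta_\tau/4.$$

With $h=1/(\tau+1)$, the next value of $e_i$ is

$$(1-h-hL_i)\,e_i+hL_i\,e_j+h\,\text{err}_i.$$

The coefficients of $e_i$ and $e_j$ are nonnegative. So this has absolute value at most $(1-3h/4)\,\delta_\tau\le\delta_{\tau+1}$.

Also $|x_{t+1}-z|^2\le C_0\delta_\tau^2$, with $C_0$ independent of $B$ and $\delta$. On the other hand,

$$(\tau+1)\delta_{\tau+1}^2-\tau\delta_\tau^2\ge\delta_\tau^2/11.$$

Taking $B=11C_0$ closes the induction. The bounds in the proposition were obtained along the way. ∎

## C Proofs of the main results

**Proof of Lemma 1.** The ratio $p=z_2/z_1$ must solve $p=f_2(g_2/p)/f_1(g_1p)$. The right side is positive, continuous and nonincreasing on $(0,\infty)$. So there is exactly one solution, and it determines $z$.

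For efficiency we use the classical argument. Given an action pair $x$, choose $i$ with $x_i/z_i\ge x_j/z_j$. Since $u_ig_i>0$,

$$\Pi_i(x)\le\pi_i\big(x_i;\theta_i^\star+(0,g_iz_j/z_i)\big)\le\pi_i\big(z_i;\theta_i^\star+(0,g_iz_j/z_i)\big)=\Pi_i(z).$$

Equality throughout forces $x_i=z_i$, and then $x_j=z_j$. At $x=(0,0)$ the argument applies to both learners. ∎

**Proof of Theorem 1.** Apply Propositions 1–4 in turn. Since $t_4=n+o(n)$, every $t\ge(1+\varepsilon)n-1$ has $m\ge\min(\varepsilon/2,1)\,n$. The bound in Proposition 4 is then $O(n^{-0.2025})=o(n^{-1/5})$. ∎

**Proof of Corollary 1.** The history satisfies $\sum_{t\le n}x_{i,t}^2=o(n)$. By Theorem 1, all but $o_p(n)$ of the next $n$ actions are $z_i+o_p(1)$. This gives the limit of $\Lambda_{i,T}/n$. Theorem 1 also gives $\|\widehat\theta_{i,T}-\theta_i^\star\|_{\Lambda_{i,T}}\ge c\sqrt T$ with probability tending to one. ∎

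**Proof of Corollary 2.** Put $n=\lfloor T/2\rfloor$. Let $\mathcal H_n$ be the event that the conditions defining $\mathcal E_T$ hold up to time $n$, and that $|\sum_{s\le t}k_i(x_{i,s})\epsilon_{i,s}|\le\log n\sqrt t$ for both $i$ and all $t\le n$. By (4), $\mathbb P(\mathcal E_T\setminus\mathcal H_n)\to0$.

On $\mathcal H_n$, for $T^{1/4}\le t\le n$, we have

$$\sum_{s\le t}x_{i,s}^2\le S_{i,t}+N_{i,t}\mu_{i,t}^2=\widetilde O(\sqrt t).$$

Hence $N_{i,t}\sim t$, and $\ell_{i,t}=\widetilde O(t^{-1/4})$ by Cauchy–Schwarz. Then (3) gives $x_{i,t+1}=\widetilde O(t^{-1/4})$. It follows that $\sum_{t\le n}|x_{i,t}|^3=\widetilde O(T^{1/4})$, so the history is stable.

By Theorem 1, outside an event of probability $o(1)$, on $\mathcal H_n$ we have $b_{i,T}=g_iz_j/z_i+o(1)$. But $b_{i,T}=o(1)$ on $\mathcal E_T$. Therefore $\mathbb P(\mathcal E_T)\to0$. ∎
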